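# The Limits of Weak Acyclicity in Knowledge and Action Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Knowledge and Action Base (KAB), actions rewrite a *DL-Lite* knowledge base, create individuals through function terms, and assert equalities that persist forever. Verification of first-order $\mu$-calculus properties is decidable when the dependency graph of the KAB is weakly acyclic, and it has been stated to be in EXPTIME. We determine how far this result can be improved. For every fixed nonempty dependency graph, with function arities unrestricted, verification is EXPSPACE-complete, 2EXPTIME-complete, or undecidable, according to a simple criterion. The undecidable graphs are exactly those that are not weakly acyclic. When the graph is part of the input, verification of weakly acyclic KABs is 3EXPTIME-complete, even for KABs with no TBox, roles, negation, or equality. Hence the EXPTIME bound, which is correct in data complexity, is false when measured in the size of the KAB. We also show that, without weak acyclicity, reachability is undecidable for KABs whose states hold one membership assertion besides their equalities.

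## 1. Introduction

Processes that manipulate data and create new objects usually have infinitely many states, so verifying them requires restrictions. For processes that act on a description logic knowledge base, a basic result is due to Bagheri Hariri, Calvanese, Montali, De Giacomo, De Masellis, and Felli (2013a). They introduced *Knowledge and Action Bases* (KABs) and showed that verification of the first-order $\mu$-calculus $\mu\mathcal L_A$ is undecidable in general. They then associated a dependency graph to each KAB, and proved decidability when this graph is *weakly acyclic* in the sense of Fagin, Kolaitis, Miller, and Popa (2005). Their Theorem 7 gives the complexity as EXPTIME in the size of the KAB.

One could hope to improve this theorem by admitting more dependency graphs, or by lowering the complexity. One could also replace acyclicity by a bound on the contents of each state, as its authors suggest. We establish the limits in all three directions.

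First, we classify all nonempty dependency graphs. Special edges are those that record the creation of terms. Call one *terminal* if it ends in a concept name that has no outgoing edge. For the KABs with a given graph, and with no bound on function arities, we obtain the following (Theorem 10).

| Fixed dependency graph | Verification |
|---|---|
| every special edge is terminal | EXPSPACE-complete |
| weakly acyclic, with a non-terminal special edge | 2EXPTIME-complete |
| not weakly acyclic | undecidable |

Thus weak acyclicity is the weakest condition on the dependency graph that guarantees decidability. The reason is specific to KABs. Equalities persist and are closed under congruence, so they form a write-once memory that the graph does not record. This memory gives EXPSPACE-hardness for a graph without edges, and undecidability for a single concept name with a special loop.

Second, verification over all weakly acyclic KABs is 3EXPTIME-complete (Theorem 4). The lower bound uses a fixed formula, and KABs with only concept names, conjunctive queries, and one binary function symbol. By the time hierarchy theorem, the EXPTIME bound as stated is false. Its proof treats as constants the arities and the number of special edges on a path, and under that assumption the bound holds.

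Third, reachability is undecidable for KABs in which every reachable state has exactly one membership assertion (Theorem 2). These KABs are not weakly acyclic, and their equalities are unbounded.

Section 2 recalls the framework. Section 3 proves the undecidability results, Section 4 treats the class of all weakly acyclic KABs, and Section 5 completes the classification. Section 6 discusses related work and Section 7 concludes.

## 2. Knowledge and Action Bases

We follow the definitions of Bagheri Hariri et al. (2013a).

### 2.1 Knowledge Bases

A *DL-Lite*$_{\rm NU}$ TBox $T$ contains *DL-Lite* concept inclusions, role inclusions, and functionality assertions, where functional roles cannot be specialized. An ABox $A$ is a finite set of *membership assertions* $N(t)$, $P(t,t')$ and *equalities* $t=t'$ over ground terms. The terms that are arguments of these assertions form $\mathrm{ADOM}(A)$. There is no unique name assumption, and equality is a congruence.

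An *ECQ* is a first-order formula with atoms $[q]$ and $[z=z']$. Here $q$ is a union of conjunctive queries (UCQ) whose free variables occur in every disjunct, and $z,z'$ are variables or constants. An atom holds if it is entailed by $(T,A)$. Variables range over $\mathrm{ADOM}(A)$.

Let $\sim_A$ be the least congruence on ground terms that contains the equalities of $A$ and is closed under the functionality assertions of $T$, applied to the role assertions of $A$. The *quotient* of $A$ is the finite relational structure formed by the $\sim_A$-classes that meet $\mathrm{ADOM}(A)$, with the membership assertions of $A$ as facts. We use two known facts (Calvanese et al., 2007; Artale et al., 2009; Bagheri Hariri et al., 2013a, Section 2).

- **(F1)** The quotient and the consistency of $(T,A)$ can be computed in polynomial time, and consistency depends only on the quotient. If $(T,A)$ is consistent, it entails $t=t'$ iff $t\sim_A t'$.
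- **(F2)** If $(T,A)$ is consistent, the certain answers to a UCQ $q$ are obtained by evaluating its *rewriting* $rew_T(q)$ in the quotient. The rewriting is a UCQ with disjuncts of polynomial size, and is computable in exponential time.

ECQs are therefore first-order queries over the quotient. When $T=\emptyset$, we can prove $t\not\sim_A t'$ by giving an algebra that satisfies the equalities of $A$ and separates $t$ from $t'$.

### 2.2 Actions and Processes

A KAB $\mathcal K=(T,A_0,\Gamma,\Pi)$ consists of a consistent knowledge base $(T,A_0)$, a finite set $\Gamma$ of actions, and a process $\Pi$. An action has parameters and a finite set of effects

$$[q^+]\wedge Q^-\rightsquigarrow A'.$$

The *positive part* $q^+$ is a UCQ whose free variables include the parameters. The *filter* $Q^-$ is an arbitrary ECQ whose free variables are among those of $q^+$. The *head* $A'$ is a set of assertions, possibly equalities. Its terms are constants, free variables of $q^+$, and terms $f(\vec x)$ over such variables. All individuals named in actions, processes, and properties occur in $A_0$.

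The process is a finite set of rules $Q\mapsto\gamma$. Such a rule allows $\gamma$ to be executed with any answer to the ECQ $Q$ as its parameters. The next ABox consists of the heads, instantiated with all answers to the respective bodies, together with

$$\mathrm{EQ}(T,A)=\{t=t'\mid t,t'\in\mathrm{ADOM}(A),\ t\sim_A t'\}.$$

Steps that lead to inconsistency are discarded. The ABoxes reachable from $A_0$ form the transition system $\Upsilon_{\mathcal K}$. A membership assertion survives a step only if some effect reproduces it. In contrast, $\mathrm{ADOM}(A)$ and $\sim_A$ never shrink, since $\mathrm{EQ}(T,A)$ mentions every term of $\mathrm{ADOM}(A)$ and generates $\sim_A$ as a congruence.

### 2.3 Verification Formalism

The formulae of $\mu\mathcal L_A$ are

$$\Phi::=Q\mid\neg\Phi\mid\Phi\wedge\Phi\mid\exists x.\Phi\mid\langle-\rangle\Phi\mid Z\mid\mu Z.\Phi.$$

Here $Q$ is an ECQ, $x$ ranges over the current active domain, and $Z$ ranges over sets of states and occurs positively under its binder. *Verification* asks, given $\mathcal K$ and a closed $\Phi$, whether $\Phi$ holds at $A_0$ in $\Upsilon_{\mathcal K}$. *Reachability* is the case $\Phi=\mu Z.(Q\vee\langle-\rangle Z)$.

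To simulate alternating machines we use three ground atoms $\mathit{acc}$, $\mathit{ex}$, $\mathit{all}$, which mark accepting, existential, and universal configurations, and the formula

$$\Phi_{\rm alt}=\mu Z.\big(\mathit{acc}\vee(\mathit{ex}\wedge\langle-\rangle Z)\vee(\mathit{all}\wedge[-](Z\vee\neg(\mathit{acc}\vee\mathit{ex}\vee\mathit{all})))\big).$$

It expresses acceptance while ignoring unmarked successors. Recall that alternating exponential time is EXPSPACE, alternating exponential space is 2EXPTIME, and alternating doubly exponential space is 3EXPTIME (Chandra, Kozen, & Stockmeyer, 1981). All our reductions run in polynomial time.

### 2.4 Dependency Graphs

The *dependency graph* of $\mathcal K$ has one *position* for each concept name in $\mathcal K$, and two positions $P.1$, $P.2$ for each role name $P$. (The original definition takes the names from $T$. Under that convention, read "empty TBox" below as a TBox of tautologies.)

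Consider an effect, a free variable $x$ of $q^+$, and a position $p$ of $x$ in $rew_T(q^+)$. If the rewriting unifies $x$ with another term, the positions of that term count as positions of $x$. There is a *normal edge* $p\to p'$ if $x$ occurs at $p'$ in the head. There is a *special edge* $p\xrightarrow{*}p'$ if a function term containing $x$ occurs there. Filters and equalities contribute no edges.

The graph is *weakly acyclic* if no cycle contains a special edge. In that case, $rank(p)$ is the largest number of special edges on a path ending in $p$.

For a nonempty graph $G$, let $\mathrm{VER}(G)$ be verification restricted to KABs with dependency graph $G$. The following conventions simplify lower bounds for $\mathrm{VER}(G)$, all of which use the empty TBox.

- **(C1)** Each constant $c$ that we need is declared by putting $c=c$ in $A_0$.
- **(C2)** Every position $p$ can be used as a concept name. With a reserved constant $\flat$, we write $p(t)$ for $P(t,\flat)$ if $p=P.1$, and for $P(\flat,t)$ if $p=P.2$. No other term will ever equal $\flat$, so the two positions do not interfere.
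- **(C3)** It suffices to build a KAB whose graph is a subgraph of $G$. Missing positions and edges can be supplied by an action that $\Pi$ never enables. Its effects have the forms $[p(x)]\rightsquigarrow\emptyset$, $[p(x)]\rightsquigarrow\{p'(x)\}$, and $[p(x)]\rightsquigarrow\{p'(g(x))\}$.
- **(C4)** A value can be copied along a special edge. For this, replace $p'(x)$ in the head by $p'(\mathsf{id}(x))$ and $\mathsf{id}(x)=x$, where $\mathsf{id}$ is a reserved function symbol. By induction along a run, each active term equals the term obtained by erasing $\mathsf{id}$. No additional equalities between $\mathsf{id}$-free terms arise, since $\mathsf{id}$ can be interpreted as the identity.

## 3. Verification beyond Weak Acyclicity

We first isolate what can be computed with persistent equalities. A *one-pointer machine* is a nondeterministic finite automaton whose edges carry instructions. Its configurations are triples $(\lambda,t,E)$ of a location, a ground term, and a finite set of ground equalities. It starts in $(\lambda_0,o,\emptyset)$, where $o$ is a constant. For constants $c$ and unary function symbols $f,g$, the instructions are:

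- $x:=c$ and $x:=f(x)$, which replace $t$ by $c$ or $f(t)$;
- **assert** $f(x)=c$ and **assert** $f(x)=g(x)$, which add the instance for $x=t$ to $E$;
- **test** $x=c$ and **test** $x\ne c$, which can be passed iff $E\models t=c$ and $E\not\models t=c$, respectively.

The machine cannot compare two computed terms, and cannot inspect $f(t)$ without giving up $t$.

**Lemma 1** *It is undecidable whether a one-pointer machine can reach a given location.*

*Proof.* We reduce from Post's correspondence problem. Let $(u_1,v_1),\dots,(u_m,v_m)$ be an instance, and let $\#$ be an additional letter. The constants are $o$, $\mathsf{ok}$, $\mathsf{dead}$, and the letters. The function symbols are $s$, $\mathsf{val}$, $\mathsf{cert}$, and $h_j,e_j$ for $j\in\{1,2\}$.

The terms $o_k=s^k(o)$ are the cells of a tape, which is read by two one-way heads. The position of each head is stored in the equalities. The function $h_j$ will bound the position of head $j$ from above, and $e_j$ will bound it from below.

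In a preparation phase the machine repeats the following any number of times. It starts from $o$, applies $s$ any number of times, applies $e_1$ or $e_2$, and asserts $\mathsf{cert}(x)=\mathsf{ok}$. This produces an arbitrary finite set $C$ of equalities of the form $\mathsf{cert}(e_j(o_k))=\mathsf{ok}$.

Afterwards the machine calls the following procedure $\mathrm{Read}_j(a)$, for letters $a$.

1. Set $x:=o$. Repeat $l$ times: **assert** $e_j(x)=\mathsf{dead}$; $x:=h_j(x)$. The number $l$ is guessed, but must have the parity of the number of earlier calls to $\mathrm{Read}_j$. The finite control enforces this.
2. **assert** $h_j(x)=s(x)$; **assert** $\mathsf{val}(x)=a$.
3. $x:=e_j(x)$; **test** $x\neq\mathsf{dead}$; $x:=\mathsf{cert}(x)$; **test** $x=\mathsf{ok}$.

Let $w_j$ be the word formed by the arguments of the completed calls to $\mathrm{Read}_j$, with letters numbered from 0. We claim that between calls $E$ is equivalent to $C$ together with the following equalities, for $j\in\{1,2\}$:

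$$h_j(o_k)=o_{k+1},\quad \mathsf{val}(o_k)=w_j[k]\quad(k<|w_j|),\qquad e_j(o_k)=\mathsf{dead}\quad(k<|w_j|-1).\tag{1}$$

This holds before the first call. Consider a call to $\mathrm{Read}_j$, and let $i=|w_j|$. If $l=i$, Steps 1 and 2 establish (1) for the extended word. It remains to show that every other choice of $l$ blocks.

If $l<i$, then $l\le i-2$ by parity. By (1) we have $h_j^l(o)=o_l$ and $e_j(o_l)=\mathsf{dead}$, so the first test fails.

If $l>i$, consider the following algebra on $\mathbb N\cup\{k'\mid k\in\mathbb N\}\cup\{\bullet\}$.

- The constant $o$ denotes $0$, and all other constants denote $\bullet$.
- The functions $s,h_1,h_2$ map $k\mapsto k+1$, $k'\mapsto(k+1)'$, and $\bullet\mapsto\bullet$, except that $h_j(i)=(i+1)'$.
- The functions $\mathsf{val},e_1,e_2$ have constant value $\bullet$, except that $e_j(l')=l'$.
- The function $\mathsf{cert}$ is the identity.

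Here $o_k$ denotes $k$, while $h_j^k(o)$ denotes $k$ for $k\le i$ and $k'$ for $k>i$. So the algebra satisfies $C$, (1), and the assertions of Steps 1 and 2. In it, $\mathsf{cert}(e_j(h_j^l(o)))$ denotes $l'\neq\bullet$. The second test therefore fails, and the claim is proved.

After the preparation phase, the machine repeats the following at least once. It guesses a pair $(u_i,v_i)$, calls $\mathrm{Read}_1$ on the letters of $u_i$, and calls $\mathrm{Read}_2$ on the letters of $v_i$. It then calls $\mathrm{Read}_1(\#)$ and $\mathrm{Read}_2(\#)$. Finally it executes $x:=a$; **test** $x\ne b$ for all distinct letters $a,b$, including $\#$, and enters the target location.

Suppose the target is reached. Then $E$ identifies no two letters, so by (1) the words $w_1,w_2$ agree on their common positions. Each contains $\#$ exactly at its end. Hence $w_1=w_2$, and the instance has a solution.

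Conversely, let $w$ be a solution word followed by $\#$. Let the machine prepare both heads at all $k<|w|$, guess the solution, and always choose $l=i$. Then the second test of each call succeeds.

For the first test of a call to $\mathrm{Read}_j$, use the algebra on $\mathbb N$ and the constants other than $o$, where $o$ denotes $0$ and the other constants denote themselves. Let $s,h_1,h_2$ be the successor on $\mathbb N$, and let $\mathsf{val}(k)=w[k]$ for $k<|w|$. Let $\mathsf{cert}$ be constantly $\mathsf{ok}$, and let $e_1,e_2$ be constantly $\mathsf{dead}$, except that $e_j(i)=0$. The remaining values are arbitrary. This algebra satisfies everything asserted so far and separates $e_j(o_i)$ from $\mathsf{dead}$. The algebra for the last call also separates the letters. So the target is reached. □

**Theorem 2** *Reachability is undecidable for KABs with empty TBox, no roles, and only unary function symbols, in which every reachable ABox contains exactly one membership assertion.*

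*Proof.* Given a one-pointer machine, use a concept name $N_\lambda$ for each location, and start with $N_{\lambda_0}(o)$. An edge from $\lambda$ to $\lambda'$ becomes an action with one parameter $x$. Its rule has the condition $[N_\lambda(x)]$, conjoined with $[x=c]$ or $\neg[x=c]$ if the instruction is a test. Its only effect is $[N_\lambda(x)]\rightsquigarrow\{N_{\lambda'}(u)\}$, where $u\in\{c,f(x),x\}$ is the new value of the pointer. The equality of an assert instruction is added to the head.

Since $x$ is a parameter, the head is instantiated once. The parameter may be any active term equal to the pointer, which is harmless because the instructions respect congruence. We may assume that $x:=o$ is executed just before the target $\lambda_f$. Then $\lambda_f$ is reachable iff $[N_{\lambda_f}(o)]$ is. □

Theorem 2 bears on the proposal to bound the number of terms in each state (Bagheri Hariri et al., 2013a, Section 9). If terms in equalities are counted, this bounds whole runs, since the active domain never shrinks. If they are not counted, the bound 1 already gives undecidability.

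The same machine fits into any cycle through a special edge.

**Theorem 3** *If $G$ is not weakly acyclic, then $\mathrm{VER}(G)$ is undecidable. This holds for a fixed reachability formula, the empty TBox, unary function symbols, and two membership assertions in each reachable ABox.*

*Proof.* Take a simple cycle $p_0,p_1,\dots,p_L=p_0$, with $L\ge1$, whose first edge is special. The pointer travels once around the cycle for each instruction. Using new constants $c_{\lambda,k}$ for $0\le k<L$, we let the membership part of each state be $\{p_0(c_{\lambda,k}),\,p_k(t)\}$. Initially $\lambda=\lambda_0$, $k=0$, and $t=o$.

A machine edge from $\lambda$ to $\lambda'$ becomes an action with parameter $x$ and condition

$$[p_0(c_{\lambda,0})\wedge p_0(x)]\wedge\neg[x=c_{\lambda,0}],$$

conjoined with the test, if there is one. Its effect is

$$[p_0(x)]\rightsquigarrow\{p_0(c_{\lambda',\,1\bmod L}),\ p_1(u)\},$$

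with $u$ and the asserted equality as in Theorem 2. For $0<k<L$, a further action has parameter $x$, condition $[p_0(c_{\lambda,k})\wedge p_k(x)]$, and effect

$$[p_k(x)]\rightsquigarrow\{p_0(c_{\lambda,\,(k+1)\bmod L}),\ p_{k+1}(x)\}.$$

Whenever $x$ is copied along a special edge, we use (C4).

The machine never mentions the constants $c_{\lambda,k}$, so they stay distinct from each other and from the pointer. The conditions thus select exactly the terms equal to the pointer, and $[p_0(c_{\lambda_f,0})]$ is reachable iff $\lambda_f$ is. Only edges of the cycle are used, so (C3) applies. □

## 4. Verification of Weakly Acyclic KABs

We now let the graph vary over all weakly acyclic graphs.

**Theorem 4** *For weakly acyclic KABs, verification is 3EXPTIME-complete and reachability is 2EXPSPACE-complete. Both lower bounds hold for a fixed formula and for KABs such that:*

- *the TBox is empty and there are no roles;*
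- *there are three constants and one function symbol, which is binary;*
- *actions have no parameters, filters, or equalities, and are always enabled.*

The proof has three steps.

1. **Reduced transition system.** We choose shallow representatives of equal terms, and obtain an equivalent finite system. This follows the approach of Bagheri Hariri et al. (2013a), but keeps track of all parameters.
2. **Set machines.** We show that KABs of the restricted form can step through doubly exponentially many terms.
3. **Simulation.** We use these terms as the cells of a tape.

### 4.1 Reduced Transition System

Let $\mathcal K$ be weakly acyclic, and let $n$ be the total size of $\mathcal K$ and $\Phi$. Let $r$ be the largest rank, and let $\alpha\ge1$ bound the function arities.

Terms of $\mathrm{ADOM}(A_0)$ have *height* 0. Any other term $f(\vec t\,)$ built from them with the function symbols of $\Gamma$ has height one more than the largest height in $\vec t$. Order these terms by height and then lexicographically. For $t\in\mathrm{ADOM}(B)$, let $t{\downarrow}$ be the least term of $\mathrm{ADOM}(B)$ with $t{\downarrow}\sim_B t$.

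The *reduced system* $\Upsilon^\downarrow_{\mathcal K}$ is defined like $\Upsilon_{\mathcal K}$, with one change. When a head is instantiated in a state $B$, each variable or parameter with value $t$ is replaced by $t{\downarrow}$.

**Lemma 5** *$\Upsilon_{\mathcal K}$ and $\Upsilon^\downarrow_{\mathcal K}$ satisfy the same closed $\mu\mathcal L_A$ formulae.*

*Proof.* Write $A\approx B$ if ${\sim_A}={\sim_B}$ and the two quotients coincide. Let $A\approx B$ be states of the respective systems. By (F1) and (F2), they give the same answers to ECQs modulo $\sim_A$.

Execute an action in both states with congruent parameters. Both results contain equalities that generate $\sim_A$, and they have the same terms and assertions modulo $\sim_A$. So the results are related by $\approx$, and one is consistent iff the other is. Thus $\approx$ is a bisimulation.

Let $v,w$ be valuations of the same finite set of individual variables. Let $R_{v,w}$ consist of the pairs $A\approx B$ such that $v(x)\in\mathrm{ADOM}(A)$, $w(x)\in\mathrm{ADOM}(B)$, and $v(x)\sim_A w(x)$, for all these variables. Since active domains and congruences only grow, $R_{v,w}$ is also a bisimulation.

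Rename the bound variables apart. We show by induction on formulae that, if two predicate valuations agree on the pairs of $R_{v,w}$, then so do the extensions of the formula under $v$ and $w$. ECQs, predicate variables, Boolean connectives, and $\langle-\rangle$ are immediate. For $\exists x$, match a witness $t$ on one side with a congruent witness $u$ on the other, and use $R_{v[x/t],w[x/u]}\subseteq R_{v,w}$. For $\mu Z$, use transfinite induction on the approximants. The lemma follows from $A_0\approx A_0$. □

**Lemma 6** *In every state of $\Upsilon^\downarrow_{\mathcal K}$, all terms have height at most $r+1$, and those at position $p$ of a membership assertion have height at most $rank(p)$.*

*Proof.* This is clear for $A_0$. Suppose it holds in $B$, and let $\sigma$ be an answer to the body of an effect. By (F2), for each free variable $x$ of $q^+$, the term $\sigma(x)$ is congruent to a term that occurs in $B$ at some position $p$ of $x$ in $rew_T(q^+)$. Hence $\sigma(x){\downarrow}$ has height at most $rank(p)\le r$, and all terms of the instantiated head have height at most $r+1$.

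If $x$ occurs at $p'$ in the head, then $rank(p')\ge rank(p)$. If it occurs inside a function term at $p'$, then $rank(p')\ge rank(p)+1$. This gives the second bound. □

Let $U$ be the set of terms of height at most $r+1$. If $u_k$ counts the terms of height at most $k$, then $u_0\le n$ and $u_{k+1}\le n+n\,u_k^\alpha$. Therefore

$$|U|\le M:=(2n)^{(r+2)\alpha^{r+1}}.$$

The terms of $U$ have length polynomial in $M$.

**Lemma 7** *For weakly acyclic KABs, verification is decidable in time $2^{M^{O(1)}}$. In particular it is in 3EXPTIME, in 2EXPTIME for fixed $r$, and in EXPTIME for fixed $r$ and $\alpha$. Reachability is in 2EXPSPACE.*

*Proof.* By Lemma 6 the reduced system has $S\le 2^{O(nM^2)}$ states. By (F1) and (F2), queries can be evaluated and successors computed in time $M^{n^{O(1)}}$.

*Ground* $\Phi$ by replacing each $\exists x.\Psi$ with $\bigvee_{u\in U}(\mathit{live}_u\wedge\Psi[x/u])$, where $\mathit{live}_u$ says that $u$ is in the active domain. Reading closed ECQs as propositions, we get an equivalent propositional $\mu$-calculus formula. It has size $M^{O(n)}$ and at most $n$ nested fixpoints. Fixpoint iteration evaluates it in time $(S+1)^{O(n)}M^{n^{O(1)}}$, which is $2^{M^{O(1)}}$.

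For reachability, guess a path one state at a time and apply Savitch's theorem. □

### 4.2 Set Machines

Without roles we cannot store a successor relation, and no query can take a term apart. We shall instead compute the successor of a term by rebuilding it from constants.

A *set machine* has an alternating finite control and registers that hold sets of ground terms over $c_0,c_1,c_2$ and a binary symbol $f$. Each register has a *level*. Registers of level 0 start with given sets of constants, and all others start empty.

An edge of the control may carry a guard $X\cap Y\ne\emptyset$ and simultaneous assignments. A register of level $i$ is assigned a union of expressions of two kinds:

- $X\cap Y$, with $X,Y$ of level $i$, which includes $X=X\cap X$;
- $f(X,Y)=\{f(t,u)\mid t\in X,\ u\in Y\}$, with $X,Y$ of level $i-1$.

An edge that does not mention a register $Z$ performs $Z:=Z$.

**Lemma 8** *A set machine can be translated in polynomial time into a weakly acyclic KAB, of the form described in Theorem 4, that satisfies $\Phi_{\rm alt}$ iff the machine accepts.*

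*Proof.* Registers become concept names. The current location $\lambda$ is recorded as $N_\lambda(c_0)$. Its kind is recorded by putting $c_0$ in one of three further concepts, which gives the atoms $\mathit{acc},\mathit{ex},\mathit{all}$.

For an edge leaving $\lambda$, let $g$ be $N_\lambda(c_0)$, conjoined with $\exists z.(X(z)\wedge Y(z))$ if the edge has the guard $X\cap Y\neq\emptyset$. The action for the edge has one effect with body $[g]$, which records the next location and its kind. For each expression assigned to a register $Z$, it has the corresponding effect

$$[g\wedge X(x)\wedge Y(x)]\rightsquigarrow\{Z(x)\}\qquad\text{or}\qquad[g\wedge X(x)\wedge Y(y)]\rightsquigarrow\{Z(f(x,y))\}.$$

If $g$ holds, the action performs the step. Otherwise it yields a state without membership assertions. Such a state is ignored by $\Phi_{\rm alt}$, and no effect fires from it.

Normal edges stay within a level, and special edges go up one level. So the KAB is weakly acyclic. □

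Let $\Delta_0=\{c_0,c_1,c_2\}$ and $\Delta_{i+1}=f(\Delta_i,\Delta_i)$. We represent a *variable* $x$ with value $t\in\Delta_i$ by two registers of level $i$, namely $X=\{t\}$ and $\bar X=\Delta_i\setminus\{t\}$. Variables can be copied. The tests $x=y$ and $x\ne y$ are the guards $X\cap Y\ne\emptyset$ and $\bar X\cap Y\neq\emptyset$. The assignment $z:=f(y,x)$ is

$$Z:=f(Y,X),\qquad\bar Z:=f(\bar Y,X)\cup f(Y,\bar X)\cup f(\bar Y,\bar X).$$

Counting through pairs lexicographically calls for two counters at the level below, which leads to exponentially many registers if done directly. We use an order that needs only one.

**Lemma 9** *For each $k$ there are a set $O_k\subseteq\Delta_k$ with $|O_k|>2^{2^k}$ and a permutation $\pi_k$ of $O_k$ consisting of a single cycle, with the following property. In time polynomial in $k$ one can construct deterministic set machine routines that initialize a variable $x_k$ to an element of $O_k$ and perform $x_k:=\pi_k(x_k)$.*

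*Proof.* Let $O_0=\Delta_0$ and $\pi_0(c_j)=c_{(j+1)\bmod 3}$. Define

$$O_{i+1}=\{f(y,x)\mid x,y\in O_i,\ x\neq y\},\qquad
\pi_{i+1}(f(y,x))=\begin{cases}f(y,\pi_i(x))&\text{if }\pi_i(x)\ne y,\\ f(x,y)&\text{if }\pi_i(x)=y.\end{cases}$$

Suppose $\pi_i$ is a cycle of length $N$. Identify $O_i$ with $\mathbb Z_N$ so that $\pi_i$ adds 1, and describe $f(y,x)$ by $(y,d)$, where $d=x-y\in\{1,\dots,N-1\}$. Then $\pi_{i+1}$ maps $(y,d)$ to $(y,d+1)$ for $d<N-1$, and maps $(y,N-1)$ to $(y-1,1)$. So it is a single cycle of length $N(N-1)$. Since $N(N-1)-1\ge(N-1)^2$, we get $|O_k|-1\ge2^{2^k}$.

The routines use variables $x_i,y_i,w_i$ of level $i$, and two more variables $x',x''$ of level 0. Initially $(x_0,x',x'')=(c_0,c_1,c_2)$ and $y_0=c_1$. Initialization performs $x_{i+1}:=f(y_i,x_i)$ and $y_{i+1}:=f(x_i,y_i)$ for $i=0,\dots,k-1$. It establishes the invariant that, for $i<k$, the values $x_i,y_i$ are distinct elements of $O_i$ and $x_{i+1}=f(y_i,x_i)$.

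The successor routine first performs $w_0:=x_0$ and $(x_0,x',x''):=(x',x'',x_0)$. Then, for $i=0,\dots,k-1$, it performs

$$(\textbf{if }x_i=y_i\textbf{ then }y_i:=w_i);\qquad w_{i+1}:=x_{i+1};\qquad x_{i+1}:=f(y_i,x_i).$$

By induction, when round $i$ begins, $w_i$ is the old value of $x_i$ and $x_i=\pi_i(w_i)$. The round therefore applies $\pi_{i+1}$ to $x_{i+1}$ and restores the invariant for $i$. □

### 4.3 Putting the Steps Together

The upper bounds of Theorem 4 are given by Lemma 7.

For the lower bounds, regard $O_k$ as a circular tape with the head at $x_k$. For each tape symbol $a$, a register $S_a$ of level $k$ holds the cells that contain $a$. The register of the blank symbol is initialized to $X_k\cup\bar X_k$. Reading $a$ is the guard $X_k\cap S_a\neq\emptyset$. Writing $b$ is the assignment

$$S_b:=S_b\cup X_k,\qquad S_a:=S_a\cap\bar X_k\quad(a\ne b).$$

Lemma 9 moves the head forward. A backward move is simulated in the usual way, by marking the current cell and making one lap that shifts the tape contents forward by one cell.

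Now fix an alternating Turing machine that runs in doubly exponential space. Given an input, choose $k$ polynomial in its length so that $2^{2^k}$ cells suffice. A set machine of polynomial size can write the input and simulate the Turing machine. By Lemma 8, verification of $\Phi_{\rm alt}$ is 3EXPTIME-hard. Deterministic Turing machines and the formula $\mu Z.(\mathit{acc}\vee\langle-\rangle Z)$ give 2EXPSPACE-hardness of reachability. This proves Theorem 4. □

## 5. Verification for a Fixed Dependency Graph

Recall that a special edge is *terminal* if it ends in a concept name without outgoing edges. A graph whose special edges are all terminal is weakly acyclic.

**Theorem 10** *Let $G$ be a nonempty dependency graph. With function symbols and their arities part of the input, $\mathrm{VER}(G)$ is*

1. *EXPSPACE-complete if every special edge of $G$ is terminal, in particular if there is none;*
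2. *2EXPTIME-complete if $G$ is weakly acyclic and has a non-terminal special edge;*
3. *undecidable if $G$ is not weakly acyclic.*

*Each lower bound holds for the empty TBox and a formula that depends only on $G$ and has no individual variables.*

**Example 1** Let $C,D$ be concept names. The graph with the single edge $C\xrightarrow{*}D$ falls under Case 1. Adding the normal loop $D\to D$ moves it to Case 2. Adding instead the normal edge $D\to C$ moves it to Case 3. □

By Lemma 7, Cases 1 and 2 drop to EXPTIME if arities are bounded. We first prove the EXPSPACE upper bound. We then describe a class of programs with an exponentially large array, and show how each kind of graph can store that array.

### 5.1 Terminal Special Edges

**Lemma 11** *If every special edge of $G$ is terminal, then $\mathrm{VER}(G)$ is in EXPSPACE.*

*Proof.* Let $H$ be the set of targets of special edges. Positions outside $H$ have rank 0, and $r\le1$. So $|U|$ is at most exponential in $n$. We show that each path of $\Upsilon^\downarrow_{\mathcal K}$ visits only exponentially many distinct states.

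The equalities along a path form an increasing chain of subsets of $U\times U$. They therefore take at most $|U|^2+1$ values.

Next consider the membership part of the state obtained from $B$ by an action $\gamma$. Label the elements of the quotient of $B$ by the terms of $\mathrm{ADOM}(A_0)$ that they contain, and by the parameters whose values they contain.

Suppose a variable $x$ occurs in a membership assertion of a head. Then all its positions in $rew_T(q^+)$ have outgoing edges, so they lie outside $H$. By (F2) and Lemma 6, the value of $x$ is congruent to a term of $\mathrm{ADOM}(A_0)$, and its reduced value can be read from the labels. Since queries are evaluated in the quotient, the new membership part is determined by $\gamma$ and the isomorphism type of the labeled quotient.

There are at most $2n$ labels, so there are $2^{n^{O(1)}}$ possibilities for the labeled substructure. By Lemma 6, unlabeled elements occur only in concepts of $H$. They are described up to isomorphism by one number, at most $|U|$, for each subset of $H$. As $H$ is fixed, there are exponentially many isomorphism types, and hence exponentially many membership parts. This gives the bound on paths.

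Ground $\Phi$ as in Lemma 7, which gives a formula of exponential size. Consider the model checking parity game, whose positions pair a state with a subformula (Stirling, 2001). By the bound on paths, every play ends or repeats a position within exponentially many moves.

By positional determinacy (Emerson & Jutla, 1991), we can stop a play at its first repetition and decide it by the cycle just closed, without changing the winner. Each move is computable in exponential time. The game can therefore be solved in alternating exponential time, which is EXPSPACE. □

### 5.2 Array Programs

An *array program* has an alternating finite control, Boolean variables $b_1,\dots,b_k$, and an array of $2^m$ bits, where $1\le m\le k$. All variables and bits start at 0. The variables $b_1,\dots,b_m$ address the *current cell*.

Edges of the control may test a variable, assign a constant to a variable, or perform **set** or **clear**, which write 1 or 0 to the current cell. An edge that writes to the array is the only edge leaving its location, and that location is existential. There are also two final locations $\mathbf{check}_0$ and $\mathbf{check}_1$, where $\mathbf{check}_b$ accepts iff the current cell holds $b$.

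**Lemma 12** *Acceptance of array programs is 2EXPTIME-hard. For programs without* **clear** *it is EXPSPACE-hard.*

*Proof.* To read the current cell, guess its value $b$ and branch universally to $\mathbf{check}_b$ and to the continuation for $b$. The array can then serve as the tape of an alternating machine with exponential space, with the head position kept in the variables.

For an alternating machine with exponential time, write the $t$-th configuration in the $t$-th block of the array, computing it from the previous block. No bit ever needs to be cleared. □

Everything except the array can be stored at a single position $p$, without using any edge. In each state, $p$ holds a constant for the current location, a constant for its kind, a constant $b_j$ for each true variable, and all the constants $d_i^0,d_i^1$ for $1\le i\le m$. The constants for the kinds give the atoms of $\Phi_{\rm alt}$.

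An edge leaving $\lambda$ becomes an action whose rule has the condition $[p(\lambda)]$, conjoined with $[p(b_j)]$ or $\neg[p(b_j)]$ for a test. One effect, with body $[p(\lambda)]$, asserts the next location, its kind, all the $d_i^b$, and any variable that is assigned true. Variables that are not assigned are preserved by effects $[p(b_j)]\rightsquigarrow\{p(b_j)\}$. These effects have no free variables, so they contribute no edges.

Cells correspond to tuples $\vec d=(d_1^{\beta_1},\dots,d_m^{\beta_m})$. The following bodies select all cells and the current cell:

$$\mathit{Cell}(\vec x)=[p(x_1)\wedge\dots\wedge p(x_m)]\wedge\bigwedge_i\big([x_i=d_i^0]\vee[x_i=d_i^1]\big),$$

$$\mathit{Cur}(\vec x)=\mathit{Cell}(\vec x)\wedge\bigwedge_i\big([x_i=d_i^1]\leftrightarrow[p(b_i)]\big).$$

Here and below, the first bracket of a body is its positive part, and the rest is its filter. It remains to implement set, clear, and the checks, using an $m$-ary symbol $f$. We add auxiliary locations freely, and they are existential unless stated otherwise.

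### 5.3 Storing the Array

**Lemma 13** *$\mathrm{VER}(G)$ is EXPSPACE-hard for every nonempty $G$.*

*Proof.* Let $p$ be any position, and take a program without clear. Implement set by

$$\mathit{Cur}(\vec x)\rightsquigarrow\{f(\vec x)=\mathsf{one}\}.$$

At $\mathbf{check}_b$, first perform $\mathit{Cur}(\vec x)\rightsquigarrow\{f(\vec x)=\mathsf{probe}\}$. Then move to an accepting location under the condition $[\mathsf{probe}=\mathsf{one}]$ if $b=1$, and under its negation if $b=0$.

The constants stored at $p$ are never identified, so congruence does not relate different terms $f(\vec d)$. The constant $\mathsf{probe}$ is used at most once in a run. It therefore becomes equal to $\mathsf{one}$ iff the current cell has been set. The graph of this KAB has no edges, and (C3) applies. □

**Lemma 14** *If $G$ is weakly acyclic and has a non-terminal special edge, then $\mathrm{VER}(G)$ is 2EXPTIME-hard.*

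*Proof.* Store the control at the source $p$ of this edge. By weak acyclicity, $p$ differs from the target of the edge and from all successors of the target. We distinguish three cases.

**Case A: the target is a role position.** By symmetry let it be $P.1$. A cell $\vec d$ that holds 1 is represented by the $m$ assertions $P(f(\vec d),d)$, where $d$ ranges over the components of $\vec d$. These cells are recognized by

$$\mathit{One}(\vec x)=\exists z.\Big(\neg[z=\flat]\wedge\bigwedge_i[P(z,x_i)]\Big).$$

The first conjunct excludes the control assertions when $p=P.2$. Every action contains, for all $i\le m$ and $b\in\{0,1\}$, the effect

$$\mathit{Cell}(\vec x)\wedge\mathit{New}(\vec x)\wedge[x_i=d_i^b]\rightsquigarrow\{P(f(\vec x),d_i^b)\}.$$

Here $\mathit{New}$ is $\mathit{One}\vee\mathit{Cur}$ for set, $\mathit{One}\wedge\neg\mathit{Cur}$ for clear, and $\mathit{One}$ otherwise. The checks test $\exists\vec x.(\mathit{Cur}(\vec x)\wedge\mathit{One}(\vec x))$. Only the edge $p\xrightarrow{*}P.1$ is used.

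**Case B: the target is a concept name $D$ with an edge to a position $p'\ne D$.** Between instructions, $D$ contains all terms $f(\vec d)$, and $p'$ contains those whose cell holds 1. A *plain* step has the effects

$$\mathit{Cell}(\vec x)\rightsquigarrow\{D(f(\vec x))\},\qquad[D(y)]\wedge[p'(y)]\rightsquigarrow\{p'(y)\},$$

using (C4) if the edge from $D$ to $p'$ is special. Since $[p'(y)]$ is a filter, no loop at $p'$ arises. A *hiding* step adds the filter $\neg\mathit{Cur}(\vec x)$ to the first effect. An *inverting* step replaces $[p'(y)]$ by $\neg[p'(y)]$ in the second.

The run starts with a plain step, which establishes the invariant. Instructions that do not access the array are plain steps.

Clear is a hiding step followed by a plain step. The first removes the current cell from $D$ and leaves $p'$ unchanged. The second removes the cell from $p'$ and restores $D$. Set is clear preceded and followed by an inverting step. A check performs a hiding step, after which the current cell holds 1 iff $\exists y.([p'(y)]\wedge\neg[D(y)])$.

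**Case C: the target is a concept name $D$ with a loop.** The loop is normal by weak acyclicity. Let $D$ contain the terms $f(\vec d)$ whose cell holds 1, and preserve them by the copying effect $[D(x)]\rightsquigarrow\{D(x)\}$. Set has the additional effect

$$\mathit{Cur}(\vec x)\rightsquigarrow\{D(f(\vec x))\}.\tag{2}$$

The other operations use actions with a parameter $y$. We add $[D(y)]$ to their rules, and $D(y)$ to the positive parts of all their effects.

At $\mathbf{check}_b$, an action replaces the copying effect by $[D(y)]\rightsquigarrow\{D(y)\}$ and (2). This leaves in $D$ only $y$ and the term of the current cell. For $b=1$ the choice of $y$ is existential, and the next step accepts iff $D$ has one element. For $b=0$ the choice is universal, and the next step accepts iff $D$ has two elements. Both checks are also correct when $D$ is empty, since there is then no successor.

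For clear, first read the current cell as in Lemma 12. If it holds 0, continue. Otherwise choose $y$ existentially and delete it, by using

$$[D(x)\wedge D(y)]\wedge\neg[x=y]\rightsquigarrow\{D(x)\}$$

in place of the copying effect. Then read the current cell again, and reject unless it holds 0. The only choice of $y$ that avoids rejection is the term of the current cell. Only the edge $p\xrightarrow{*}D$ and the loop are used.

In each case the KAB satisfies $\Phi_{\rm alt}$ iff the program accepts. Lemma 12 and (C3) give the claim. □

### 5.4 Putting the Cases Together

Case 1 of Theorem 10 follows from Lemmas 11 and 13. Case 2 follows from Lemmas 7 and 14, since $r$ is determined by $G$. Case 3 is Theorem 3. □

## 6. Related Work

### 6.1 Weak Acyclicity

The bound on generated values by ranks is due to Fagin et al. (2005), and was adapted to KABs by Bagheri Hariri et al. (2013a). Decidability for weakly acyclic KABs is their result, and Section 4.1 is a quantitative version of their argument.

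Query answering under weakly acyclic existential rules is 2EXPTIME-hard (Calì, Gottlob, & Pieris, 2012). Repeated pairing as a source of doubly exponentially many values comes from that work, which builds an explicit successor relation. Lemma 9 removes the need for such a relation, so that unary predicates suffice.

More liberal acyclicity conditions are studied by Cuenca Grau et al. (2013). They use more information than the dependency graph, and Theorem 3 shows that for KABs they must.

### 6.2 Data-Aware Processes and Planning

Bagheri Hariri, Calvanese, De Giacomo, Deutsch, and Montali (2013b) also state an EXPTIME bound, for weakly acyclic relational systems with deterministic services. There, a service call returns an arbitrary value, which is the same whenever the call is repeated.

Our 3EXPTIME lower bound carries over to that setting. Begin with $k$ existential steps that compute the sets $\Delta_i$ and store the graph of $f$ on each $\Delta_i\times\Delta_i$, for $i<k$, in a ternary relation. Continue only if a first-order test finds these maps injective. All later calls repeat earlier ones, and injectivity is the only property of $f$ that our simulation uses.

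Known tight bounds in this area include EXPTIME for bounded situation calculus theories (De Giacomo, Lespérance, & Patrizi, 2016) and EXPSPACE for finite artifact systems (Belardinelli, Lomuscio, & Patrizi, 2014). These results assume bounded states or a given finite domain, rather than an acyclicity condition.

Addressing exponentially many bits by long tuples is familiar from first-order planning, as is the drop in complexity when nothing is deleted (Erol, Nau, & Subrahmanian, 1995). Section 5 uses these ideas with a fixed set of predicates and a prescribed graph.

Lomuscio and Michaliszyn (2014) prove decidability for artifact systems with one unary relation, and undecidability with two. Abdulla et al. (2018) classify reachability in a related model by schema and query language. By Theorem 3, KABs are undecidable already with one concept name.

### 6.3 Programs with Uninterpreted Functions

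Undecidability for programs over uninterpreted functions goes back to Luckham, Park, and Paterson (1970), who simulate automata with two heads. Later results include those of Müller-Olm, Rüthing, and Seidl (2005) and Mathur, Madhusudan, and Viswanathan (2019). These constructions use several program variables.

Lemma 1 also simulates two heads, but stores their positions in the congruence. It relies on the epistemic negation of KABs, under which a test $x\ne c$ does not prevent the equality from being asserted later. It is therefore not a result about one-variable programs in those models.

## 7. Conclusions

Among conditions on the dependency graph, weak acyclicity is exactly the boundary of decidable verification for KABs. On the decidable side, verification is 3EXPTIME-complete. For each fixed nonempty graph and unrestricted arities it is EXPSPACE-complete or 2EXPTIME-complete, and the EXPTIME bound is recovered when both rank and arity are bounded. Bounding the membership assertions of each state does not replace acyclicity.

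The classification of individual graphs uses filters and asserted equalities, whereas the lower bounds of Theorem 4 use neither. We leave open the corresponding classification for KABs that lack one or both of these features.
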